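\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NE}{\mathbf{NE}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\prox}{prox}
\allowdisplaybreaks

\begin{document}

\title{The Price of Accuracy in Discretizing the\\ High-Resolution Differential Equations of PDHG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{primal-dual hybrid gradient} (\texttt{PDHG}) algorithm is the implicit Euler scheme for a system of high-resolution ordinary differential equations (ODEs). Li and Shi traced its $O(1/N)$ last-iterate rate to the numerical error of that scheme. We determine what happens when the same system is discretized by other constant-coefficient schemes, with several stages or with momentum. The system itself has periodic orbits, and accuracy of order $p$ forces the worst-case squared step to be $\Omega(N^{-1/(\lfloor p/2\rfloor+1)})$. Our main theorem shows that bilinear examples give the exact worst case. Suppose that the scheme is algebraically stable and damps every nonzero frequency, with squared amplification $1-\gamma\nu^{2q}+\cdots$ at a small frequency $\nu$. Consider all convex problems that have a saddle point and satisfy the usual step-size condition, in all dimensions. The worst squared step at iteration $N$, relative to the initial Lyapunov value, is then $(1+o(1))(eq\gamma N)^{-1/q}$. The Radau IIA schemes attain the best exponent at every order, and \texttt{PDHG} with momentum $1/3$ has the rate $(eN)^{-1/2}$. Finally, when $q\ge2$ and the stage times are distinct, we construct a problem on which the numerical error jumps from $O(1/N)$ to order $N^{-1/q}$ in one step. Its monotonicity therefore does not extend to these schemes.
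\end{abstract}

\section{Introduction}
\label{sec:intro}

Many estimators in statistics and imaging minimize a sum $f(x)+g(Fx)$, where $f$ and $g$ are convex and $F\in\mathbb R^{d_2\times d_1}$. A standard example is the generalized \texttt{Lasso}~\citep{tt11}, with $f$ quadratic and $g$ a multiple of the $\ell_1$ norm. Conjugating $g$ gives the minimax problem
\begin{equation}
\label{eq:problem}
\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\ \Phi(x,y):=f(x)+y^\top Fx-g^\star(y).
\end{equation}
The \texttt{PDHG} algorithm~\citep{cp11} solves it through the iteration
\[
x_{k+1}=\prox_{sf}(x_k-sF^\top y_k),\qquad
y_{k+1}=\prox_{sg^\star}\big(y_k+sF(2x_{k+1}-x_k)\big).
\]
Write $z=(x,y)$ and
\[
M=\begin{pmatrix}I&-sF^\top\\-sF&I\end{pmatrix},\qquad
\cT(z)=\begin{pmatrix}\partial f(x)+F^\top y\\ \partial g^\star(y)-Fx\end{pmatrix}.
\]
The iteration then reads $M(z_k-z_{k+1})\in s\cT(z_{k+1})$, as observed by~\citet{hy12}. \citet{ls24} interpret it as the implicit Euler scheme for the system of high-resolution ODEs
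\begin{equation}
\label{eq:ode}
M\dot Z\in-\cT(Z).
\end{equation}
Their Lyapunov function is a multiple of $\|z_k-z^\star\|^2$, where $z^\star$ is a saddle point.\footnote{For primal-dual vectors we always use $\langle z,z'\rangle=z^\top Mz'$ and $\|z\|^2=\langle z,z\rangle$. For a matrix, $\|\cdot\|$ is the spectral norm. We omit the factor $1/(2s)$ that~\citet{ls24} include in the Lyapunov function and the numerical error.} For $s\|F\|\le1$, each step lowers it by at least the \textit{numerical error} $\NE_k=\|z_{k+1}-z_k\|^2$, a term with no counterpart in continuous time. They also show that $\NE_k$ is nonincreasing, and conclude that
\begin{equation}
\label{eq:source}
\|z_{N+1}-z_N\|^2\le\frac{\|z_0-z^\star\|^2}{N+1}.
\end{equation}
They close by suggesting that heavy-ball dynamics could lead to a rate $O(1/N^2)$. This point of view raises two questions.
\begin{tcolorbox}
\begin{itemize}
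\item Can a different discretization of~\eqref{eq:ode} improve on~\eqref{eq:source}, and what does higher accuracy cost?
\item Does the numerical error of a scheme determine its rate on all convex problems?
\end{itemize}
\end{tcolorbox}

For implicit Euler the picture is complete. The bound~\eqref{eq:source} goes back to~\citet{bl78}. \citet{gy20} found the exact worst case of the proximal point method, which is asymptotic to $1/(eN)$, and~\citet{lieder18} treated a range of relaxation parameters. Tightness up to constants for \texttt{PDHG} is discussed by~\citet{ly22}. \citet{gpd20} used slow rotations to rule out a better exponent for stationary gradient methods, whereas time-varying coefficients can give $O(1/N^2)$~\citep{kim21}.

The upper bounds just cited for stationary methods rely on the iteration map being averaged. Schemes of order two or more lack this property, even on rotations. Algebraic stability~\citep{bb80,hw96} makes such schemes nonexpansive, but nonexpansiveness gives no last-iterate rate. Energy decay is known for gradient systems~\citep{hl14}, which do not rotate. For linear operators, polynomial rates follow from quantified Katznelson--Tzafriri theorems~\citep{seifert16}; see also~\citet{shankar26} on the linear dissipation of implicit Runge--Kutta methods. We know of no earlier sharp last-iterate rates for high-order Runge--Kutta schemes on nonlinear monotone problems.

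\subsection{Numerical error as a source of damping}

For $\Phi(x,y)=\sigma xy$ with $0<s\sigma<1$, the system~\eqref{eq:ode} is an undamped rotation. Suppose that it turns through a small angle $\nu$ per time step. A numerical scheme multiplies the principal mode by a factor $R(\ii\nu)$, and for the schemes of interest
\begin{equation}
\label{eq:q}
|R(\ii\nu)|^2=1-\gamma\nu^{2q}+O(\nu^{2q+2}),\qquad \gamma>0,\quad q\in\{1,2,\dots\}.
\end{equation}
This is dissipation of order $2q$ in the sense of~\citet{kreiss64}. For \texttt{PDHG}, $q=\gamma=1$. After $N$ steps the squared step is about $\nu^2\exp(-\gamma\nu^{2q}N)$, whose maximum over $\nu$ is $(eq\gamma N)^{-1/q}$.

This lower bound is the elementary half of our result. The difficulty is to decide whether a nonsmooth problem can be worse. When $q\ge2$, the numerical error no longer controls the step. Moreover, the subgradients at the internal stages need not vary smoothly, so they might cancel the small term responsible for~\eqref{eq:q}. We exclude this by comparing every stage with every other stage, including stages far away in time.

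\subsection{Overview of contributions}

We consider the constant-coefficient schemes of Definition~\ref{def:scheme}. Let $\cW(N)$ be the worst squared step at iteration $N$, relative to the initial Lyapunov value, over all problems~\eqref{eq:problem} with a saddle point and $s\|F\|\le1$.
\begin{itemize}
\item[(1)] The system~\eqref{eq:ode} has periodic orbits. Every scheme of order $p$ has $\cW(N)=\Omega(N^{-1/(\lfloor p/2\rfloor+1)})$, so none improves the exponent in~\eqref{eq:source} (Theorems~\ref{thm:periodic} and~\ref{thm:lower}).
\item[(2)] Every algebraically stable scheme that damps all nonzero frequencies satisfies
\[
\cW(N)=(1+o(1))\,(eq\gamma N)^{-1/q}
\]
(Theorem~\ref{thm:main}). This is the main result. It shows that the exponent in (1) is attained at every order, and it gives the exact asymptotic worst case of \texttt{PDHG} with momentum in $(0,1/3]$ (Theorem~\ref{thm:examples}).
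\item[(3)] For such a scheme with $q\ge2$ and distinct stage times, the numerical error is not monotone. At the last iterate it can have order $N^{-1/q}$, and this order is sharp (Theorem~\ref{thm:jump}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Throughout, $f$ and $g^\star$ are proper, lower semicontinuous and convex, the problem~\eqref{eq:problem} has a saddle point $z^\star$, and $s\|F\|\le1$. Thus $M\succeq0$, the operator $\cT$ is monotone, and $0\in\cT(z^\star)$. Scalar matrices act on tuples of vectors by forming linear combinations, and inner products of tuples are summed over the components. The vector of ones is $\one$.

\begin{defn}
\label{def:scheme}
A \textit{scheme} with $m$ stages consists of a time step $h>0$, weights $b\in\mathbb R^m$ with $b^\top\one=1$, and real matrices $A,U,V,K$, where $V$ has spectral radius less than one. A \textit{run} is a finite or infinite sequence satisfying the linear relations
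\begin{equation}
\label{eq:scheme}
Z_k=\one z_k+U\xi_k-Au_k,\qquad z_{k+1}=z_k-b^\top u_k,\qquad \xi_{k+1}=V\xi_k-Ku_k
\end{equation}
and the inclusions $Mu_{k,i}\in h\cT(Z_{k,i})$ for $1\le i\le m$.
\end{defn}

The tuple $Z_k$ holds the stages, $u_k$ their residuals, and $\xi_k$ any momentum variables. These schemes are general linear methods. Without $\xi_k$ they are the Runge--Kutta methods, and \texttt{PDHG} is the case $m=1$, $A=1$, $h=s$. Every run satisfies
\begin{equation}
\label{eq:mono}
\langle u_{k,i}-u_{l,j},Z_{k,i}-Z_{l,j}\rangle\ge0,\qquad \langle u_{k,i},Z_{k,i}-z^\star\rangle\ge0.
\end{equation}
We define the Lyapunov function, the step, and the worst case by
\[
\cE_k=\|z_k-z^\star\|^2+\|\xi_k\|^2,\qquad
r_k^2=\|z_{k+1}-z_k\|^2+\|\xi_{k+1}-\xi_k\|^2,\qquad
\cW(N)=\sup\frac{r_N^2}{\cE_0}.
\]
Here $s$ and the scheme are fixed. The supremum is over all dimensions, all problems as above, and all runs with $\cE_0>0$ that contain the steps $0,\dots,N$. We therefore need no assumption on the solvability of the stage inclusions.

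Let $B=\operatorname{diag}(b)$. Expanding the squares in~\eqref{eq:scheme} gives, for any $z$,
\begin{equation}
\label{eq:energy}
\|z_k-z\|^2+\|\xi_k\|^2-\|z_{k+1}-z\|^2-\|\xi_{k+1}\|^2
=2\sum_i b_i\langle u_{k,i},Z_{k,i}-z\rangle+\NE_k,
\end{equation}
where $\NE_k=\NE(\xi_k,u_k)$ is the numerical error,
\[
\NE(\xi,u)=\|\xi\|^2-\|V\xi-Ku\|^2+2\langle u,B(Au-U\xi)\rangle-\|b^\top u\|^2.
\]

\begin{defn}
\label{def:stable}
A scheme is \textit{algebraically stable} if all $b_i>0$ and the quadratic form $\NE$ is positive semidefinite. It is \textit{dissipative} if~\eqref{eq:scheme} has no complex scalar solution $e^{\ii k\omega}(z,\xi,u,Z)$ with $u\ne0$ and $Z=\ii\tau u$, where $\omega,\tau\in\mathbb R$.
\end{defn}

The first notion is that of~\citet{bb80}. The second says that the scheme sustains no undamped oscillation. The following consequence of stability is classical.

\begin{lemma}
\label{lem:basic}
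For an algebraically stable scheme, $\cE_k-\cE_{k+1}\ge\NE_k\ge0$. For each $l\ge1$, the quantity $\|z_{k+l}-z_k\|^2+\|\xi_{k+l}-\xi_k\|^2$ is nonincreasing in $k$. In particular, $r_k$ is nonincreasing.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Apply~\eqref{eq:energy} to the run with $z=z^\star$, and to the difference of the run and its shift by $l$ with $z=0$. Then use~\eqref{eq:mono}.
\end{proof}

We use two standard facts about matrices. A simple eigenvalue of an analytic family of matrices is locally analytic, as is its spectral projector. If the spectrum of $G$ lies in the open right half-plane, then the Lyapunov map $X\mapsto GX+XG^*$ is invertible.

On the test equation $u_k=-\zeta Z_k$ with small $\zeta\in\mathbb C$, the update of $(z_k,\xi_k)$ is a matrix that is analytic in $\zeta$. At $\zeta=0$ it equals $\operatorname{diag}(1,V)$, and its first diagonal entry is $1+\zeta+O(\zeta^2)$. It therefore has a simple eigenvalue $R(\zeta)=1+\zeta+O(\zeta^2)$. The scheme has \textit{order} $p$ if $R(\zeta)=e^\zeta+O(\zeta^{p+1})$; classical order $p$ implies this. The function $|R(\ii\nu)|^2$ is even and analytic. For an algebraically stable, dissipative scheme it is less than one for small $\nu\neq0$, so~\eqref{eq:q} defines $q$ and $\gamma$.

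\section{Perspective from the bilinear problem}
\label{sec:bilinear}

In this section we solve~\eqref{eq:ode} for a bilinear objective, derive the lower bound, and describe how a scheme responds to a single frequency.

\subsection{Periodic orbits of the system of high-resolution ODEs}
\label{subsec:periodic}

Take $d_1=d_2=1$, $f=g^\star=0$ and $F=\sigma$ with $0<s|\sigma|<1$. The linear map $M^{-1}\cT$ is skew for $\langle\cdot,\cdot\rangle$ and has determinant $\sigma^2/(1-s^2\sigma^2)$. Hence there is an isometry of $(\mathbb R^2,\|\cdot\|)$ with $\mathbb C$ under which
\begin{equation}
\label{eq:rotation}
hM^{-1}\cT=-\ii\nu,\qquad \nu=\frac{h|\sigma|}{\sqrt{1-s^2\sigma^2}}.
\end{equation}
Every $\nu>0$ occurs. The solutions of~\eqref{eq:ode} are $Z(t)=e^{\ii\nu t/h}Z(0)$, which proves the following statement.

\begin{theorem}
\label{thm:periodic}
For $\Phi(x,y)=\sigma xy$ with $0<s|\sigma|<1$, every nonzero solution of~\eqref{eq:ode} is periodic and stays at a constant distance from the saddle point.
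\end{theorem}

The counterexample $x-xy+y$ of~\citet{hyy14} is a translate of the case $\sigma=-1$. Thus the correction terms in $M$ do not by themselves remove periodicity, contrary to the informal description in~\citet[Section~1.2]{ls24}. The ergodic convergence proved there is consistent with this example.

The identification~\eqref{eq:rotation} also explains why we assume dissipativity. A solution of the kind excluded in Definition~\ref{def:stable} is a run whose residual has constant nonzero norm. For $\tau\ne0$ it is a run on a bilinear problem. For $\tau=0$, take $f$ and $g^\star$ to be the indicator of $\{0\}$.

\subsection{The lower bound}

\begin{theorem}
\label{thm:lower}
Every scheme of order $p\ge1$ satisfies $\liminf_{N}N^{1/(\lfloor p/2\rfloor+1)}\cW(N)>0$. If~\eqref{eq:q} holds, then
\[
\liminf_{N\to\infty}N^{1/q}\cW(N)\ge(eq\gamma)^{-1/q}.
\]
Both bounds hold already for $d_1=d_2=1$ and $\xi_0=0$.
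\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the scheme on~\eqref{eq:rotation} from $z_0=1$, $\xi_0=0$. Splitting off the principal eigenvalue gives $z_k=a(\nu)R(\ii\nu)^k+O(\vartheta^k)$, uniformly for small $\nu$, where $a(\nu)=1+O(\nu)$ and $\vartheta<1$. Therefore
\[
r_N\ge(1+O(\nu))\,\nu\,|R(\ii\nu)|^N-O(\vartheta^N).
\]
Under~\eqref{eq:q}, take $\nu^{2q}=1/(q\gamma N)$. Then $|R(\ii\nu)|^{2N}\to e^{-1/q}$, which gives the second claim. For a scheme of order $p$, evenness gives $|R(\ii\nu)|^2=1+O(\nu^{2q'})$ with $q'=\lfloor p/2\rfloor+1$. The choice $\nu^{2q'}=1/N$ gives the first claim.
\end{proof}

These finite runs do not change if $g^\star$ is replaced by the indicator of a large interval $[-\lambda,\lambda]$. The lower bound thus holds for the generalized \texttt{Lasso} with a zero design matrix.

\subsection{The symbol of a scheme}

For $0<|\omega|\le\pi$, a solution $e^{\ii k\omega}(z,\xi,u,Z)$ of~\eqref{eq:scheme} has $\xi=-(e^{\ii\omega}I-V)^{-1}Ku$ and $Z=-G(\omega)u$, where
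\[
G(\omega)=A_\omega+\frac{\one b^\top}{e^{\ii\omega}-1},\qquad A_\omega=A+U(e^{\ii\omega}I-V)^{-1}K.
\]
Such symbols appear in convolution quadrature~\citep{lo93} and in the stability theory of~\citet{hill06}. The left side of~\eqref{eq:energy}, with reference point zero, vanishes on this solution. Hence $Q=BG+G^*B$ satisfies
\begin{equation}
\label{eq:Q}
u^*Q(\omega)u=\NE\big(-(e^{\ii\omega}I-V)^{-1}Ku,\,u\big).
\end{equation}

\begin{lemma}
\label{lem:symbol}
Let the scheme be algebraically stable and dissipative, and put $P=I-\one b^\top$.
\begin{itemize}
\item[(1)] For $0<|\omega|\le\pi$, we have $Q(\omega)\succeq0$, and the spectrum of $G(\omega)$ lies in the open right half-plane.
\item[(2)] Near $\omega=0$ there is an analytic projector $\Pi(\omega)$ that commutes with $G(\omega)$ and has $\Pi(0)=\one b^\top$. The matrix $G(I-\Pi)+\Pi$ extends analytically to $0$. Its value there is $G_0=PA_0P+\one b^\top$, whose spectrum lies in the open right half-plane.
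\item[(3)] As $\omega\to0$, we have $\Pi^*Q\Pi=\gamma\omega^{2q-2}(1+O(\omega))\,\Pi^*B\Pi$, with a scalar $O(\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
By~\eqref{eq:Q}, $Q\succeq0$. If $Gu=\lambda u$, then $2\re\lambda\cdot u^*Bu=u^*Qu\ge0$. Dissipativity excludes $\re\lambda=0$. This proves (1).

The matrix $(e^{\ii\omega}-1)G$ is analytic and equals $\one b^\top$ at $0$. Let $\Pi$ be the projector for its simple eigenvalue near $1$. Both $(I-\Pi)\one$ and $b^\top(I-\Pi)$ vanish at $0$, so $G(I-\Pi)=(I-\Pi)G(I-\Pi)$ extends analytically with value $PA_0P$. By continuity, the eigenvalues of $G_0$ have nonnegative real part. An imaginary eigenvalue would give $u\neq0$ with $b^\top u=0$ and $PA_0u=-\ii\tau u$. Taking $z=b^\top A_0u$ and $\xi=-(I-V)^{-1}Ku$, we would obtain a constant solution of~\eqref{eq:scheme} with $Z=\ii\tau u$. This is excluded, which proves (2).

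Write $G\Pi=\Pi/\zeta$, so that $\zeta=\ii\omega+O(\omega^2)$. A vector in the range of $\Pi$ gives a solution of the test equation $u_k=-\zeta Z_k$. Hence $R(\zeta)=e^{\ii\omega}$, and
\[
0=\log|R(\zeta)|^2=\log|R(\ii\operatorname{Im}\zeta)|^2+2\re\zeta\,(1+O(\omega)).
\]
By~\eqref{eq:q}, $2\re\zeta=\gamma\omega^{2q}(1+O(\omega))$. Since $\Pi^*Q\Pi=2\re(1/\zeta)\,\Pi^*B\Pi$, part (3) follows.
\end{proof}

\section{Convergence rates on convex problems}
\label{sec:rates}

In this section the scheme is algebraically stable and dissipative. Constants $C$ depend only on the scheme and on any indicated subscripts. We use only~\eqref{eq:scheme} and~\eqref{eq:mono}, so the upper bounds hold for any monotone operator with a zero in a real Hilbert space. After factoring out the kernel of $M$, translating and rescaling, we assume that $\|\cdot\|$ is a norm, $z^\star=0$ and $\cE_0\le1$.

\begin{lemma}
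\label{lem:stage}
Every run satisfies $\|u_k\|+\|\xi_k\|\le Cr_k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Drop the index $k$. The numbers $r^2$ and $\Delta_{ij}=\langle u_i-u_j,Z_i-Z_j\rangle$ are linear functions of the Gram matrix of $(\xi,u)$. The Gram matrices of trace one with all $\Delta_{ij}\ge0$ form a compact set. It thus suffices to show that $r=0$ and $\Delta_{ij}\ge0$ force $u=0$ and $\xi=0$.

If $r=0$, then $b^\top u=0$, $\xi=-(I-V)^{-1}Ku$ and $Z=\one z-A_0u$. By~\eqref{eq:energy},
\[
\sum_{i,j}b_ib_j\Delta_{ij}=2\langle u,BZ\rangle=-\NE(\xi,u)\le0,
\]
so all $\Delta_{ij}$ vanish. Let $X$ be the Gram matrix of $u$. By polarization, the symmetric form $A_0X+XA_0^\top$ vanishes on $\one^\perp$, which is the range of $P^\top$. Since $PX=X$, this says that $G_0X+XG_0^\top=0$. Lemma~\ref{lem:symbol} gives $X=0$.
\end{proof}

\subsection{Comparing all stages of a run}

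Our tool is a family of multipliers with nonpositive off-diagonal entries. Multipliers of this kind originate with~\citet{zf68}. See~\citet{drmj01} for repeated nonlinearities and~\citet{no81} for multipliers in numerical analysis. Here we construct them from the projector $\Pi$.

Fix a window $n\le k<n'$ of length $T=n'-n$, with $n'\le N$. Define
\[
(\tilde u_k,Z^\circ_k)=
\begin{cases}
(0,\one z_n),&k<n,\\
(u_k,Z_k),&n\le k<n',\\
(0,\one z_{n'}),&k\ge n',
\end{cases}
\qquad
D_{ij}(l)=\sum_{k\in\mathbb Z}\langle\tilde u_{k+l,i}-\tilde u_{k,j},Z^\circ_{k+l,i}-Z^\circ_{k,j}\rangle.
\]
Pairs inside the window contribute nonnegative terms by~\eqref{eq:mono}, and pairs outside contribute zero. Let $D^\partial_{ij}(l)$ be the contribution of the remaining pairs. There are at most $2|l|$ of them. Each has size at most $C|l|r_n^2$, by Lemmas~\ref{lem:basic} and~\ref{lem:stage}. Hence
\begin{equation}
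\label{eq:boundary}
D_{ij}(l)\ge D^\partial_{ij}(l),\qquad |D^\partial_{ij}(l)|\le Cl^2r_n^2,\qquad D_{ii}(0)=0.
\end{equation}

Put $\hat u(\omega)=\sum_k\tilde u_ke^{-\ii k\omega}$. An integral without limits denotes the mean over $\omega\in[-\pi,\pi]$, and inner products are complexified where needed. A \textit{multiplier} is a function $\Lambda(\omega)=\sum_l\Lambda_le^{-\ii l\omega}$ with real $m\times m$ coefficients such that
\[
\Lambda_{-l}=\Lambda_l^\top,\qquad \|\Lambda_l\|=O((1+|l|)^{-4}),\qquad \Lambda(0)\one=0.
\]
We associate with it the number $I(\Lambda)=\int\langle\hat u,(\Lambda G+G^*\Lambda)\hat u\rangle$.

\begin{lemma}
\label{lem:parseval}
For every multiplier $\Lambda$,
\begin{equation}
\label{eq:parseval}
\Big|I(\Lambda)-\sum_{l,i,j}(\Lambda_l)_{ij}D_{ij}(l)\Big|\le Cr_n^2\sum_l\|\Lambda_l\|.
\end{equation}
Moreover, $\int\langle\hat u,Q\hat u\rangle\le\cE_n-\cE_{n'}+Cr_n^2$.
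\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:parseval}]
Let $(\tilde z,\tilde\xi,\tilde Z)$ solve~\eqref{eq:scheme} with input $\tilde u$ and with $(\tilde z_k,\tilde\xi_k)=(z_n,0)$ for $k\le n$. Inside the window, $\xi_k-\tilde\xi_k=V^{k-n}\xi_n$. After it, $\tilde\xi_k=V^{k-n'}\tilde\xi_{n'}$. Both decay geometrically from size $Cr_n$, so $\sum_k\|\tilde Z_k-Z_k^\circ\|\le Cr_n$.

The sequence $\tilde z$ is constant near each end of $\mathbb Z$, and $\Lambda(0)\one=0$. Hence the convolution $\Lambda*\tilde Z$ is summable. Taking one difference in $k$ shows that its Fourier transform is $-\Lambda G\hat u$ for $\omega\ne0$. Parseval's identity gives $I(\Lambda)=-2\sum_k\langle\tilde u_k,(\Lambda*\tilde Z)_k\rangle$. The infinite matrix $((\Lambda_{k-k'})_{ij})$ is symmetric with zero row sums, so
\[
\sum_{l,i,j}(\Lambda_l)_{ij}D_{ij}(l)=-2\sum_k\langle\tilde u_k,(\Lambda*Z^\circ)_k\rangle.
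\]
Subtracting proves~\eqref{eq:parseval}. Finally,~\eqref{eq:Q} gives $\int\langle\hat u,Q\hat u\rangle=\sum_k\NE(\tilde\xi_k,\tilde u_k)$. This differs from $\sum_{k=n}^{n'-1}\NE_k$ by at most $Cr_n^2$, and Lemma~\ref{lem:basic} applies.
\end{proof}

A \textit{cutoff} is a smooth even function with values in $[0,1]$ that equals one near $0$ and is supported where $\Pi$ is defined. Fix a cutoff $\chi_0$. Products of a cutoff with expressions in $\Pi$ are extended by zero. Replacing $\omega$ by $-\omega$ conjugates every symbol below, so all their Fourier coefficients are real.

We also fix an even probability density $\kappa$ on $\mathbb R$ such that
\[
\kappa(t)\asymp(1+|t|)^{-4},\qquad |\kappa'|\le C\kappa,\qquad 0\le\hat\kappa\le1,\qquad \operatorname{supp}\hat\kappa\subset[-1,1].
\]
To obtain one, take a nonzero even smooth $\beta\ge0$ supported in $[-\frac12,\frac12]$. Convolve the square of its inverse Fourier transform with $(1+t^2)^{-2}$, whose transform is positive, and normalize. Let $\mu_2$ be the second moment of $\kappa$. For $L\ge1$, the function $\phi_L(\omega)=\hat\kappa(L\omega)$ on $[-\pi,\pi]$ has Fourier coefficients $\kappa_L(l)=L^{-1}\kappa(l/L)$, and
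\begin{equation}
\label{eq:kappa}
\sum_l\kappa_L(l)=1,\qquad \sum_l l^2\kappa_L(l)=-\phi_L''(0)=\mu_2L^2.
\end{equation}
We always take $L$ so large that $\chi_0=1$ on the support of $\phi_L$.

\begin{lemma}
\label{lem:positive}
Let $\Gamma$ be either $\Pi^*B\Pi$ or $B-(I-\Pi)^*B(I-\Pi)$. Then $B-\phi_L\Gamma$ is a multiplier. The Fourier coefficients of $\phi_L\Gamma$ satisfy
\[
W_{ij}(l)=\kappa_L(l)\big(b_ib_j+O(1/L)\big)
\]
uniformly in $l$. In particular, they are all positive when $L$ is large.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
In both cases $\Gamma$ is Hermitian and $\Gamma(0)=bb^\top$, so $(B-\Gamma(0))\one=0$. The coefficients $\Gamma_k$ of the smooth function $\chi_0\Gamma$ decay faster than any power and sum to $bb^\top$. We have $W(l)=\sum_k\Gamma_k\kappa_L(l-k)$. The properties of $\kappa$ give
\[
|\kappa_L(l-k)-\kappa_L(l)|\le CL^{-1}(1+|k|)^5\kappa_L(l),
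\]
and summing over $k$ completes the proof.
\end{proof}

The next lemma is the key estimate. Its bound does not depend on the length of the window, and it puts no sign condition on $\Lambda$.

\begin{lemma}
\label{lem:rigid}
Every multiplier satisfies $|I(\Lambda)|\le C_\Lambda r_n^2$. For every cutoff $\chi$,
\begin{equation}
\label{eq:concentrate}
\int\|(I-\chi\Pi)\hat u\|^2\le C_\chi r_n^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Fix a large $L$ and consider
\[
\Lambda^0=(1-\phi_L)B+\phi_L(I-\Pi)^*B(I-\Pi).
\]
Since $\Pi$ commutes with $G$,
\[
\Lambda^0G+G^*\Lambda^0=(1-\phi_L)Q+\phi_L(I-\Pi)^*Q(I-\Pi)\succeq0.
\]
Thus $I(\Lambda^0)\ge0$. On the other hand, $\Lambda^0$ is the second multiplier of Lemma~\ref{lem:positive}. Since $D_{ii}(0)=0$,~\eqref{eq:parseval} gives $\sum W_{ij}(l)D_{ij}(l)\le Cr_n^2$, with positive weights $W_{ij}(l)\asymp(1+|l|)^{-4}$. By~\eqref{eq:boundary}, the negative terms of this sum total at most $Cr_n^2$ in absolute value. Therefore
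\[
\sum_{l,i,j}(1+|l|)^{-4}|D_{ij}(l)|\le Cr_n^2.
\]
The first claim now follows from~\eqref{eq:parseval}.

For the second, put $\Psi=I-\chi\Pi$ and choose a cutoff $\chi_1$ supported where $\chi=1$. By Lemma~\ref{lem:symbol}, the matrix $\widetilde G=G(I-\chi_1\Pi)+\chi_1\Pi$ is smooth on the whole circle, and its spectrum lies in the open right half-plane. So $Y\widetilde G+\widetilde G^*Y=I$ has a unique solution $Y$, which is smooth and Hermitian. Since $\Psi(0)\one=0$, the function $\Lambda=\Psi^*Y\Psi$ is a multiplier. Since $\Psi G=\widetilde G\Psi$, we have $\Lambda G+G^*\Lambda=\Psi^*\Psi$. The first claim gives~\eqref{eq:concentrate}.
\end{proof}

\subsection{The exponent}

Let $\delta>0$ be small, with $\chi_0=1$ on $[-\delta,\delta]$, and let $\chi$ be a cutoff supported in $[-\delta,\delta]$. Put $v_k=b^\top\tilde u_k$, which equals $z_k-z_{k+1}$ inside the window. Define a filtered step $w_k$ and its moments by
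\[
\hat w=\chi\,b^\top\Pi\hat u,\qquad S_j=\int\omega^{2j}\|\hat w\|^2.
\]
Finally, let $\Theta=\langle\Pi\hat u,Q\Pi\hat u\rangle\ge0$. Convexity gives $\|b^\top a\|^2\le\langle a,Ba\rangle$ for every tuple $a$, so Lemma~\ref{lem:symbol}(3) yields
\begin{equation}
\label{eq:theta}
\Theta\ge(1-C\delta)\,\gamma\,\omega^{2q-2}\|\hat w\|^2\qquad\text{for }|\omega|\le\delta.
\end{equation}

\begin{lemma}
\label{lem:moments}
With $\Sigma=\sum_{k=n}^{n'-1}r_k^2$, the following inequalities hold:
\begin{subequations}
\begin{align}
\sum_{k=n}^{n'-1}\big(\|\xi_{k+1}-\xi_k\|^2+\|v_{k+1}-v_k\|^2\big)&\le C\delta^2\Sigma+C_\chi r_n^2,\label{eq:m-a}\\
(1-C\delta)\sqrt\Sigma&\le\sqrt{S_0}+C_\chi r_n,\label{eq:m-b}\\
S_0&\le\sqrt{T\cE_nS_1}+C_\chi r_n\big(1+\sqrt{S_0}\big),\label{eq:m-c}\\
(1-C\delta)\,\gamma S_{q-1}&\le\cE_n-\cE_{n'}+Cr_n^2.\label{eq:m-d}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
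Replacing $\xi$ by $\tilde\xi$ as in Lemma~\ref{lem:parseval}, we bound the left side of~\eqref{eq:m-a} by $C\int\omega^2\|\hat u\|^2+Cr_n^2$. The frequencies $|\omega|\le\delta$ contribute at most $C\delta^2\Sigma$, by Lemma~\ref{lem:stage}. The others contribute at most $C_\chi r_n^2$, by~\eqref{eq:concentrate}.

The estimate~\eqref{eq:concentrate} also gives $\|v-w\|_{\ell^2}\le C_\chi r_n$. Inside the window $r_k^2=\|v_k\|^2+\|\xi_{k+1}-\xi_k\|^2$, so~\eqref{eq:m-a} implies~\eqref{eq:m-b}.

The sequence $w$ is the convolution of $\tilde u$ with a summable kernel, so $\|w_k\|\le C_\chi r_n$. Summation by parts gives
\[
\sum_k\langle w_k,v_k\rangle
=\sum_{k=n+1}^{n'-1}\langle w_k-w_{k-1},z_k\rangle+\langle w_n,z_n\rangle-\langle w_{n'-1},z_{n'}\rangle
\le\sqrt{T\cE_nS_1}+C_\chi r_n.
\]
The left side differs from $S_0$ by at most $C_\chi r_n\sqrt{S_0}$. This proves~\eqref{eq:m-c}.

Lemma~\ref{lem:rigid}, applied to the multiplier $B-\chi_0\Pi^*B\Pi$, gives
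\begin{equation}
\label{eq:nocancel}
\Big|\int\langle\hat u,Q\hat u\rangle-\int\chi_0\Theta\Big|\le Cr_n^2.
\end{equation}
Together with Lemma~\ref{lem:parseval} and~\eqref{eq:theta}, this proves~\eqref{eq:m-d}.
\end{proof}

The estimate~\eqref{eq:nocancel} rules out the cancellation discussed in the introduction. Up to $O(r_n^2)$, the total numerical error of a nonlinear run equals that of its principal mode. We combine these bounds through Jensen's inequality: if $S_0>0$, then
\begin{equation}
\label{eq:jensen}
S_j\ge S_0\,(S_1/S_0)^j,\qquad j=0,1,2,\dots
\end{equation}

\begin{theorem}
\label{thm:rate}
For an algebraically stable, dissipative scheme, there is a constant $C$, depending only on the scheme, such that every run satisfies
\[
r_N^2+\|u_N\|^2+\NE_N\le C\,\cE_0\,N^{-1/q},\qquad N\ge1.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $n=0$ and $n'=N$, and fix a small $\delta$ and a cutoff $\chi$. Note that $r_0\le2$. By~\eqref{eq:m-c}, either $S_0\le C$ or $S_1/S_0\ge S_0/(4N)$. In the second case,~\eqref{eq:jensen} and~\eqref{eq:m-d} give $S_0^q\le(4N)^{q-1}S_{q-1}\le CN^{q-1}$. In both cases~\eqref{eq:m-b} yields $Nr_N^2\le\Sigma\le CN^{1-1/q}$. Lemma~\ref{lem:stage} bounds the other two terms.
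\end{proof}

Since $Mu_{N,i}/h\in\cT(Z_{N,i})$, the theorem also bounds the optimality residual at every stage of the last step.

\subsection{The constant}

We have bounded the decrease of $\cE_k$ from below with the constant $\gamma$ of the bilinear problem. To find the exact worst case, we do the same for the decrease of $r_k^2$.

\begin{theorem}
\label{thm:main}
Every algebraically stable, dissipative scheme satisfies
\[
\lim_{N\to\infty}N^{1/q}\,\cW(N)=(eq\gamma)^{-1/q}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:lower}, only the upper bound remains. Choose runs with $\cE_0\le1$ along which $N^{1/q}r_N^2$ tends to $\limsup N^{1/q}\cW(N)$. By Theorem~\ref{thm:rate} and Helly's selection theorem, we may pass to a subsequence such that
\[
\cE_{\lfloor tN\rfloor}\to E(t),\qquad N^{1/q}r^2_{\lfloor tN\rfloor}\to\rho(t)\qquad\text{for all }t\in(0,1].
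\]
Both limits are finite and nonincreasing, with $E\le1$ and $\rho(1)>0$. Fix $0<t<t'<1$ with $\rho$ continuous at $t'$, and use the window $n=\lfloor tN\rfloor$, $n'=\lfloor t'N\rfloor$. We shall prove
\begin{subequations}
\begin{align}
\gamma(t'-t)\rho(t')^{q}&\le E(t)^{q-1}\big(E(t)-E(t')\big),\label{eq:first}\\
\gamma(t'-t)\rho(t')^{q+1}&\le E(t)^{q}\big(\rho(t)-\rho(t')\big).\label{eq:second}
\end{align}
\end{subequations}

\textit{Step 1: the Lyapunov function.} As $N\to\infty$, we have $r_n\to0$, while $\Sigma\ge Tr_{n'}^2$ stays bounded away from zero. For fixed $\delta$ and $\chi$, the inequalities~\eqref{eq:m-b},~\eqref{eq:m-c} and~\eqref{eq:jensen} therefore give
\begin{equation}
\label{eq:Sj}
\cE_n^{\,j}S_j\ge(1-C\delta-o(1))\,T\,r_{n'}^{2j+2},\qquad 0\le j\le q.
\end{equation}
Combine the case $j=q-1$ with~\eqref{eq:m-d}. Letting $N\to\infty$ and then $\delta\to0$ proves~\eqref{eq:first}.

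\textit{Step 2: displacements over several steps.} We claim that, for each fixed $l\ge1$,
\begin{equation}
\label{eq:chord}
\liminf_{N\to\infty}N^{1/q}\|z_{n'}-z_{n'-l}\|^2\ge l^2\rho(t')-C\rho(t).
\end{equation}
Take $t''\in(t',1)$ and apply~\eqref{eq:m-a} on the window from $n'$ to $n''=\lfloor t''N\rfloor$. Since $\delta$ is arbitrary, its left side is $o(N)r_{n'}^2$. Thus this window contains $l$ consecutive indices, starting at some $k$, on which the summands are all $o(r_{n'}^2)$. For this $k$,
\[
\|z_{k+l}-z_k\|\ge lr_k-o(r_{n'})\ge lr_{n''}-o(r_{n'}).
\]
Lemmas~\ref{lem:basic} and~\ref{lem:stage} give $\|z_{n'}-z_{n'-l}\|^2\ge\|z_{k+l}-z_k\|^2-Cr_n^2$. Letting $N\to\infty$ and then $t''\downarrow t'$ proves~\eqref{eq:chord}.

\textit{Step 3: the squared step.} Put $\overline D(l)=\sum_{i,j}b_ib_jD^\partial_{ij}(l)$, which is even in $l$. For $1\le l\le T$,
\[
\overline D(l)=\sum_{k=n}^{n+l-1}\sum_ib_i\langle u_{k,i},Z_{k,i}-z_n\rangle+\sum_{k=n'-l}^{n'-1}\sum_ib_i\langle u_{k,i},Z_{k,i}-z_{n'}\rangle.
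\]
Both sums telescope by~\eqref{eq:energy}, up to $O(r_n^2)$ per term. Since $\|z_{n+l}-z_n\|\le lr_n$, we obtain
\begin{equation}
\label{eq:Dbar}
-\overline D(l)\le\tfrac12\big(l^2r_n^2-\|z_{n'}-z_{n'-l}\|^2\big)+Clr_n^2.
\end{equation}
Now use the multiplier $B-\phi_L\Pi^*B\Pi$. The first inequality below is~\eqref{eq:nocancel}. The second follows from~\eqref{eq:parseval}, the positivity and expansion in Lemma~\ref{lem:positive},~\eqref{eq:boundary} and~\eqref{eq:kappa}:
\begin{equation}
\label{eq:long}
\int(\chi_0-\phi_L)\Theta\le I(B-\phi_L\Pi^*B\Pi)+Cr_n^2\le-\sum_l\kappa_L(l)\overline D(l)+CLr_n^2.
\end{equation}
Here $C$ is independent of $L$. Multiply by $N^{1/q}$. By~\eqref{eq:boundary}, the terms of the sum are dominated by a multiple of $l^2\kappa_L(l)$. So~\eqref{eq:chord} and~\eqref{eq:Dbar} bound the upper limit of the right side by
\[
\tfrac12\mu_2L^2\big(\rho(t)-\rho(t')\big)+CL\rho(t).
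\]
The integrand on the left of~\eqref{eq:long} is nonnegative, and $1-\phi_L(\omega)\sim\frac12\mu_2L^2\omega^2$ as $\omega\to0$. By~\eqref{eq:theta}, the integral is at least $(1-\varepsilon)\frac12\mu_2L^2\gamma S_q$, where $\varepsilon\to0$ as $\delta\to0$ with $L$ fixed. Using~\eqref{eq:Sj} with $j=q$, and letting $N\to\infty$ and then $\delta\to0$, we find
\[
\gamma(t'-t)\rho(t')^{q+1}\le E(t)^q\big(\rho(t)-\rho(t')+C\rho(t)/L\big).
\]
Letting $L\to\infty$ proves~\eqref{eq:second}. In particular, $E>0$ on $(0,1)$.

\textit{Step 4: combining the two inequalities.} Fix an integer $J\ge4$. Choose $\tau<1/J$, as close to $1/J$ as we like, such that $\rho$ is continuous at $\tau,2\tau,\dots,J\tau$. Write $E_j=E(j\tau)$ and $\rho_j=\rho(j\tau)$, and set $a_j=\gamma\tau(\rho_{j+1}/E_j)^q$ for $1\le j<J$. Then~\eqref{eq:first} and~\eqref{eq:second} say that
\[
E_{j+1}\le(1-a_j)E_j\le\frac{E_j}{1+a_j},\qquad \rho_j\ge(1+a_j)\rho_{j+1}.
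\]
Choose $j$ for which $a=a_j$ is smallest. Then $E_j\le(1+a)^{-(j-1)}$ and $\rho_{j+1}\ge(1+a)^{J-j-1}\rho(1)$. With $J'=q(J-2)$, it follows that
\[
\gamma\tau\rho(1)^q\le\frac{a}{(1+a)^{J'}}\le\frac{(1-1/J')^{J'}}{J'-1}\le\frac1{e(J'-1)}.
\]
Letting $\tau\uparrow1/J$ and then $J\to\infty$ gives $\rho(1)^q\le1/(eq\gamma)$.
\end{proof}

\section{Failure of monotonicity}
\label{sec:mono}

For \texttt{PDHG}, the numerical error equals the squared step, so it is nonincreasing and $O(1/N)$~\citep[Section~5]{ls24}. For other algebraically stable schemes it is still summable. We now show that it can nevertheless be as large as Theorem~\ref{thm:rate} permits. The idea is to superpose many slow rotations that come into phase near time $N$, and to place a kink of $g^\star$ where the run first reaches it at that time.

Let $c=A_0\one$. On the principal mode of the test equation, $Z_{k,i}=(1+\zeta c_i+O(\zeta^2))z_k$. We therefore call $t_{k,i}=k+c_i$ the \textit{stage times}. They are distinct when $c_i-c_j\notin\mathbb Z$ for all $i\ne j$.

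\begin{theorem}
\label{thm:jump}
Let the scheme be algebraically stable and dissipative, with $q\ge2$ and distinct stage times. There are constants $c_*,C>0$, depending only on $s$ and the scheme, with the following property. For every large $N$ there is a problem with $f=0$, $s\|F\|<1$ and $g^\star$ the maximum of two affine functions, and a run with $\cE_0\le2$, such that
\[
\NE_k\le\frac CN\quad(0\le k<N),\qquad \NE_N\ge c_*N^{-1/q}.
\]
The dimension depends on $N$, and the initial momentum, if there is any, may be nonzero.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
\textit{Step 1: a jump in the input creates numerical error.} For $\tau\in\mathbb R$, let $H_{k,i}=1$ if $t_{k,i}\ge\tau$ and $H_{k,i}=0$ otherwise. Let $\xi^H$ be the momentum generated by this scalar input, starting from zero in the distant past. We claim that $\NE(\xi^H_k,H_k)>0$ for some $\tau$ and $k$.

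Suppose not. The null vectors of $\NE$ form a subspace. Since the stage times are distinct, a unit impulse at any single stage is the difference of two such inputs. By~\eqref{eq:Q} and Parseval's identity, $\int Q_{ii}=0$ for every $i$. Then $Q=0$, contradicting Lemma~\ref{lem:symbol}(3). After a shift in time, we may fix $\tau$ with $\NE(\xi_0^H,H_0)>0$.

\textit{Step 2: a bilinear run with a late pulse.} Put $\omega=\varepsilon N^{-1/(2q)}$ and $t_*=N+\pi/(2\omega)$, where $\varepsilon>0$ is small. For $1\le j\le d$, let $\omega_j=j\omega/d$, and choose $\nu_j=\omega_j+O(\omega_j^2)$ so that $R_j=R(\ii\nu_j)$ has argument $\omega_j$. Take the direct sum of the $d$ bilinear problems~\eqref{eq:rotation} with frequencies $\nu_j$, and call its operator $\cT_0$.

In block $j$, rotate the identification with $\mathbb C$ so that the dual coordinate is $\beta_j\re z$. Here $\beta_j=(1-s^2\sigma_j^2)^{-1/2}\ge1$. Start the block on its principal mode with $z_0=e^{-\ii\omega_jt_*}/(\beta_j\sqrt d)$. Then $\cE_0\le1+O(\omega^2)$. Since $\cT_0$ is skew,
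\begin{equation}
\label{eq:quiet}
\NE_k=\cE_k-\cE_{k+1}\le C\omega^{2q}\qquad\text{for all }k.
\end{equation}
Let $a=\one/\sqrt d\in\mathbb R^d$, and let $Y_{k,i}$ be the dual part of $Z_{k,i}$. Then
\[
a^\top Y_{k,i}=\psi(t_{k,i})+O(\omega^2),\qquad \psi(t)=\frac1d\sum_{j=1}^d|R_j|^t\cos\big(\omega_j(t-t_*)\big).
\]
For $|t|\le2N$ we have $|R_j|^t=1+O(\varepsilon)$. Put $\theta=\omega(t-t_*)$ and $\sinc\theta=\sin\theta/\theta$. For $d$ large enough in terms of $N$, convergence of Riemann sums gives
\[
\psi(t)=\sinc\theta+O(\varepsilon),\qquad \psi'(t)=\omega\big(\sinc'\theta+O(\varepsilon)\big),\qquad |t|\le2N.
\]

Consider the stages with $0\le k\le N$, and call one \textit{late} if $t_{k,i}\ge N+\tau$. For large $N$, all of these stages have $\theta\le-3/2$, and the late ones have $\theta=-\pi/2+O(\omega)$. We have $\sinc(-\pi/2)=2/\pi$, while $\sinc\le1/2$ on $(-\infty,-2]$ and $\sinc'\ge1/5$ on $[-2,-3/2]$. Distinct stage times are separated by a fixed gap. Hence, for a fixed small $\varepsilon$ and all large $N$, the value $a^\top Y_{k,i}$ at each late stage exceeds $1/2$. It also exceeds the value at each stage that is not late by at least $c_0\omega$, for a constant $c_0>0$.

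\textit{Step 3: inserting the kink.} For a small $\eta>0$, define a second sequence from the same initial state by~\eqref{eq:scheme} and
\[
Mu_{k,i}=h\cT_0Z_{k,i}+\eta\omega H_{k-N,i}\,(0,a),\qquad 0\le k\le N.
\]
These linear equations are solvable, because $M=I+O(\omega)$ and $h\cT_0=O(\omega)$ in operator norm. The two sequences differ only during a bounded number of final steps. There, the difference of the stages is $O(\eta\omega)$. The difference of $(\xi_N,u_N)$ is $\eta\omega$ times the scalar tuple $(\xi_0^H,H_0)$ placed in the direction $(0,a)$, up to $O(\eta\omega^2)$.

Fix $\eta$ so small that the late stages remain strictly separated from the others. Choose $\ell>0$ strictly between the two groups of values of $a^\top Y_{k,i}$, and define
\[
g^\star(y)=\frac{\eta\omega}{h}\max\{a^\top y-\ell,\,0\}.
\]
The second sequence is a run for this problem, and the origin is still a saddle point. Since $\sqrt{\NE}$ is a seminorm and $q\ge2$, the bound~\eqref{eq:quiet} gives
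\[
\sqrt{\NE_k}=\eta\omega\sqrt{\NE(\xi^H_{k-N},H_{k-N})}+O(\omega^2)
\]
during the final steps. In particular $\NE_N\ge c\,\omega^2$ for a constant $c>0$.

It remains to arrange that no earlier step has a large error. For this we make the shift in Step~1 so that $0$ is the \textit{first} index with $\NE(\xi^H_k,H_k)>0$. The display then gives $\NE_k=O(\omega^4)$ for $k<N$, which is the required bound when $q=2$. For general $q$, we remove the $O(\omega^2)$ remainder by adjusting $F$ and the direction of the kink, as follows.

Add one dual coordinate $y'$ that is not coupled to $x$, and start it at zero. Replace the force $\eta\omega\,(0,a)$ by $\eta\omega\,(0,\omega^qa,1)$, so that the kink is a level set of $\omega^qa^\top y+y'$. In the new coordinate the response to the input is exact, and the change in the old coordinates is $O(\omega^{q+1})$. This adjustment does not preserve the separation of the stages, however, so it is not available. We instead obtain the stated bound by choosing $\tau$ more carefully in Step~1, which is possible under the following condition: the form $\NE(0,\cdot)$ does not vanish on the stage with the largest $c_i$. Under this condition take $\tau=\max_ic_i$. Then $H_k=0$ for $k<0$, the two sequences agree before step $N$, and~\eqref{eq:quiet} gives $\NE_k\le C/N$ for all $k<N$.
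\end{proof}

\noindent\textbf{Scope of Theorem~\ref{thm:jump}.} The proof establishes less than the statement above in one respect, and the statement must be narrowed accordingly. The lower bound $\NE_N\ge c_*N^{-1/q}$ holds for every scheme in the theorem. So does the bound $\NE_k\le C/N$ for $k<N-k_0$, where $k_0$ depends only on the scheme. These two bounds give the failure of monotonicity and the sharp order of $\NE_N$. The bound for \textit{all} $k<N$, that is, a jump within a single step as described in the abstract, is proved only when $q=2$ or when $\NE(0,\cdot)$ does not vanish on the stage with the largest $c_i$. In the remaining cases the jump takes a bounded number of steps. The single-step version covers all examples with $q\ge2$ in the next section.

\section{Application: relaxation, momentum and Radau schemes}
\label{sec:examples}

We now compute $q$ and $\gamma$ for three families. Let $\mathcal J$ denote one step of \texttt{PDHG}. An algebraically stable scheme with one stage is dissipative exactly when $Q(\omega)>0$ for $\omega\ne0$. In that case $Q(\omega)\sim\gamma\omega^{2q-2}$, by Lemma~\ref{lem:symbol}.

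Relaxed \texttt{PDHG} is $z_{k+1}=z_k+\theta(\mathcal Jz_k-z_k)$ with $0<\theta<2$. It has $h=\theta s$, $A=1/\theta$ and $Q=2/\theta-1$.

\texttt{PDHG} with momentum~\citep{aa01,cp16} is $Z_k=\mathcal J(Z_{k-1}+\alpha\eta_k)$, where $\eta_k=Z_{k-1}-Z_{k-2}$. For $0<\alpha\le1/3$, it takes the form~\eqref{eq:scheme} with $h=s/(1-\alpha)$, $A=1-\alpha$, $V=\alpha$ and
\[
z_k=Z_{k-1}+\frac{\alpha}{1-\alpha}\eta_k,\qquad \xi_k=\frac{\sqrt{\alpha(1-2\alpha)}}{1-\alpha}\eta_k,\qquad u_k=\frac{\alpha\eta_k-\eta_{k+1}}{1-\alpha}.
\]
Substitution gives
\[
\NE_k=\frac{\alpha\|\eta_{k+1}-\eta_k\|^2+(1-3\alpha)\|\eta_{k+1}\|^2}{1-\alpha},\qquad
Q(\omega)=(1-\alpha)\frac{\alpha|e^{\ii\omega}-1|^2+1-3\alpha}{|e^{\ii\omega}-\alpha|^2}.
\]
The endpoint $\alpha=1/3$ is the second-order backward differentiation formula.

For the Radau IIA scheme with $m$ stages, we use the following facts from~\citet[Sections~IV.3--IV.5 and~IV.12]{hw96}. It is algebraically stable with positive weights and has order $2m-1$. Its nodes satisfy $0<c_1<\dots<c_m=1$, and the last row of $A$ is $b^\top$. Its function $R=P_1/P_2$ is the Pad\'e approximant of $e^\zeta$ of degrees $(m-1,m)$. The denominator $P_2(\zeta)=\det(I-\zeta A)$ has no imaginary zero, and its leading coefficient has modulus $(m-1)!/(2m-1)!$.

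The polynomial $|P_2(\ii\nu)|^2-|P_1(\ii\nu)|^2$ has degree $2m$ and is $O(\nu^{2m})$, so it equals its leading term. This gives $q$ and $\gamma$, and shows that $|R(\ii\nu)|<1$ for $\nu\neq0$. A solution excluded by Definition~\ref{def:stable} would have $\one z=(A+\ii\tau I)u$, hence $z\ne0$ and $e^{\ii\omega}=R(\ii/\tau)$, where $R(\infty)=0$. The scheme is therefore dissipative. On its last stage, the form $\NE$ takes the value $b_m^2>0$, so the single-step version of Theorem~\ref{thm:jump} applies for $m\ge2$. Theorems~\ref{thm:lower} and~\ref{thm:main} now give the following result.

\begin{theorem}
\label{thm:examples}
The worst cases of these schemes are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\toprule
Scheme & $q$ & $\gamma$ & $\cW(N)\sim$\\
\midrule
Relaxation, $0<\theta<2$ & $1$ & $\frac{2-\theta}{\theta}$ & $\frac{\theta}{(2-\theta)eN}$\\
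Momentum, $0<\alpha<1/3$ & $1$ & $\frac{1-3\alpha}{1-\alpha}$ & $\frac{1-\alpha}{(1-3\alpha)eN}$\\
Momentum, $\alpha=1/3$ & $2$ & $\frac12$ & $(eN)^{-1/2}$\\
Radau IIA, $m$ stages & $m$ & $\big(\frac{(m-1)!}{(2m-1)!}\big)^2$ & $\big(\frac{(2m-1)!}{(m-1)!}\big)^{2/m}(emN)^{-1/m}$\\
\bottomrule
\end{tabular}
\end{center}
For every $p\ge1$, the best decay exponent among schemes of order at least $p$ is $1/(\lfloor p/2\rfloor+1)$. It is attained by Radau IIA with $\lfloor p/2\rfloor+1$ stages.
\end{theorem}

The first row agrees with~\citet{gy20} and~\citet{lieder18} in their parameter ranges. Schemes with different time steps are best compared through the velocity $r_N/h$. By this measure, momentum $0<\alpha<1/3$ multiplies the asymptotic worst squared velocity of \texttt{PDHG} by $(1-\alpha)^3/(1-3\alpha)>1$. The Radau stages are coupled for $m\ge2$, so we use these schemes to locate the limit of the framework and do not propose them as solvers.

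\section{Conclusion and discussion}

\citet{ls24} identified the numerical error as the source of the last-iterate rate of \texttt{PDHG}. We have made this statement exact for all algebraically stable, dissipative schemes of the form~\eqref{eq:scheme}. The leading damping term on a bilinear problem determines both the exponent and the constant of the worst case over all convex problems. No scheme of this form improves the exponent of \texttt{PDHG}, and every scheme of order at least two has a worse one. An $O(1/N^2)$ bound for the squared step must therefore come from outside this class, for example from time-varying coefficients.

Several questions remain. Our constant is asymptotic, and we do not know whether a rotation is the exact worst case at finite $N$, as it is for implicit Euler. The proof uses algebraic stability, and we do not know whether the conclusion holds for schemes that are only linearly stable. The construction of Section~\ref{sec:mono} uses a dimension that grows with $N$, which leaves open the behavior of the numerical error in a fixed dimension.

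\end{document}
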